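\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Fb}{\overline{\mathscr{F}}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\s}{\mathrm{s}}

\title{Limit laws for increments of the spectral maximum of free random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $M_n$ be the spectral maximum of the first $n$ terms of a freely independent, identically distributed sequence whose law lies in a free max-domain of attraction, with scaling constants $a_n$. Let $k=o(n)$. We prove that $(n/k)^2(M_{n+k}-M_n)/a_n$ converges in distribution to an explicit scale mixture of free $1/2$-stable laws if and only if the quantiles of the normalized maximum satisfy a local limit theorem on the scale $k/n$. We also bound the Kolmogorov distance to this limit. The spectral mass of $M_{n+k}-M_n$ above a fixed multiple of $a_n$ is described, to order $k/n$, by Sturm--Liouville eigenvalues, except for Fr\'echet indices at most $1/3$, where it is of larger order.
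\end{abstract}

\maketitle

\section{Introduction}

\subsection{Classical extreme value theory}
Let $\{X_i\}_i$ be independent random variables with a common continuous distribution function, and put $M_n=\max\{X_1,\dots,X_n\}$. Two parts of the classical theory describe this sequence (see \cite{R87}). The first concerns one sample size: the non-degenerate limit laws of $(M_n-b_n)/a_n$ are of Gumbel, Fr\'echet or Weibull type. We write these laws as $\Phi_\gamma$, with $\gamma=0$, $\gamma>0$ and $\gamma<0$ respectively. The second part, the theory of records, concerns the change of $M_n$ as the sample grows. Its starting point is that $M_{n+1}-M_n$ vanishes outside an event of probability $1/(n+1)$.

\subsection{Free extreme value theory}
From now on, $\{X_i\}_i$ are freely independent self-adjoint random variables with a common distribution function $U$. We set
$$
M_n:=X_1\lor\cdots\lor X_n,\qquad W_n:=\frac{M_n-b_n}{a_n},\qquad a_n>0,\ b_n\in\R,
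$$
where $\lor$ is the maximum in the spectral order \cite{O71,A89}. Ben Arous and Voiculescu \cite{BV06} showed that $W_n$ has the distribution function
$$
F_n(x)=\max\{1-n(1-U(a_nx+b_n)),0\},
$$
and that the non-degenerate limits are, up to type,
\begin{align*}
\Psi_0(x)&=1-e^{-x}, && x\ge0 && \text{(free Gumbel)};\\
\Psi_\gamma(x)&=1-x^{-\gamma}, && x\ge1,\ \gamma>0 && \text{(free Fr\'echet)};\\
\Psi_\gamma(x)&=1-|x|^{-\gamma}, && -1\le x\le0,\ \gamma<0 && \text{(free Weibull)}.
\end{align*}
We write $U\in\mathcal D_\boxplus(\Psi_\gamma;a_n,b_n)$ if $F_n\to\Psi_\gamma$. The same paper constructs free extremal processes from free Poisson processes. Ben Arous and Kargin \cite{BK10} studied free point processes and order statistics, and Benaych-Georges and Cabanal-Duvillard \cite{BC10} gave matrix models.

Ueda \cite{U22} used Stein's method to bound the Kolmogorov distance $d_K(F_n,\Psi_\gamma)$ when $W_n$ has a regular density, and obtained the bound $1/n$ for $U=\Phi_\gamma$. Rates under von Mises conditions were then proved for densities by Kindaichi and Ueda \cite{KU24}, and for distribution functions in the Fr\'echet case in \cite{U25}.

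These rates tell us how fast the \emph{law} of $W_n$ settles. We ask how fast the \emph{operator} moves: what is the law of $M_{n+1}-M_n$? The two maxima do not commute in general, and free max-convolution does not give the law of their difference. We know of no earlier result on this law.

\subsection{Main results}
Let $n\ge2$ and $1\le k=k_n\le n$, and put
$$
\eps:=\frac kn,\qquad D_n:=\frac{M_{n+k}-M_n}{a_n}.
$$
Let $q_n(s):=\inf\{x:F_n(x)\ge s\}$ for $0<s<1$, and let $q$ be the quantile function of $\Psi_\gamma$. Thus $q'(s)=(1-s)^{-1}$ if $\gamma=0$, and $q'(s)=|\gamma|^{-1}(1-s)^{-1-1/\gamma}$ otherwise. Let $\Theta$ be the positive free $1/2$-stable distribution function, with density
$$
\Theta'(x)=\frac{\sqrt{4x-1}}{2\pi x^2},\qquad x\ge\frac14 .
$$
The limit law for the increments is
$$
\Lambda_\gamma(x):=\int_0^1\Theta\Big(\frac{x}{\sigma(s)}\Big)ds,\qquad \sigma(s):=\frac{(1-s)^2q'(s)}{4s}.
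$$
For example, $\Lambda_0(x)=1-2/(1+\sqrt{1+16x})$ for $x\ge0$.

Write $\F_A$ for the distribution function of $A$, and $d_{TV}$ for the total variation distance. For every $U$, Theorem \ref{thm:rate} gives
\begin{equation}\label{eq:rate}
d_K(\F_{\eps^{-2}D_n},\Lambda_\gamma)\le C_\gamma\big(d_{TV}(F_n,\Psi_\gamma)+\eps\big)^{1/2}.
\end{equation}
So if $F_n\to\Psi_\gamma$ in total variation, one new observation raises the maximum on almost the whole space, typically by an amount of order $a_n/n^2$. We do not know the best exponent in \eqref{eq:rate}; it is at most $1$ by Example \ref{ex:W}.

Now suppose that $U\in\mathcal D_\boxplus(\Psi_\gamma;a_n,b_n)$ and $\eps\to0$. Theorem \ref{thm:iff} states that $\F_{\eps^{-2}D_n}\to\Lambda_\gamma$ if and only if
\begin{equation}\label{eq:local}
\frac{q_n(s+c\eps)-q_n(s)}{c\eps}\longrightarrow q'(s)\qquad\text{for every }c>0,
\end{equation}
in Lebesgue measure on compact subsets of $(0,1)$. For $k=1$, the rate $1/n$ of \cite{U22} is critical here. The condition $d_K(F_n,\Psi_\gamma)=o(1/n)$ implies \eqref{eq:local}, whereas a bound by a constant multiple of $1/n$ need not, however small the constant (Example \ref{ex:F}).

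The counterpart of the rare classical records is the part of the spectrum of $D_n$ which is of order one. For $0<r<1$, let $z_1(r)>z_2(r)>\cdots>0$ be the eigenvalues $z$ of
\begin{equation}\label{eq:SL}
-z\,y''(s)=\frac{q'(s)}{s}\,y(s),\qquad y(0)=y'(r)=0 .
\end{equation}
Theorem \ref{thm:large} shows, without assuming \eqref{eq:local}, that
\begin{equation}\label{eq:H}
\frac{1-\F_{D_n}(x)}{\eps}\longrightarrow H_\gamma(x):=\int_0^1\#\{i:z_i(r)>x\}\,dr
\end{equation}
at the continuity points $x>0$ of $H_\gamma$ if $\gamma\notin(0,1/3]$. For $0<\gamma\le1/3$ the limit is infinite.

The proofs begin by writing $D_n$ as an integral of projections. Following the proof of \cite[Theorem 5.2]{BV06}, we compare these projections with free Poisson variables. We then cut the integral into blocks, as in Dirichlet--Neumann bracketing. Up to a perturbation of small rank, each block is bracketed by operators of a model which has a rotation symmetry. This model is analyzed in Section \ref{sec:model}.

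\section{Preliminary}

Random variables are self-adjoint operators affiliated with a tracial $W^*$-probability space $(\mathcal M,\tau)$. The spectral maximum is defined by
$$
\1_{(-\infty,x]}(A\lor B)=\1_{(-\infty,x]}(A)\land\1_{(-\infty,x]}(B).
$$
We put $\Fb_A:=1-\F_A$ and $\|A\|_1:=\tau(|A|)$, and write $\s(A)$ for the support projection of $A$. Distribution functions are identified with measures. For a signed measure, $\|\cdot\|$ is the total mass of its variation, so that $\|F-G\|=2d_{TV}(F,G)$.

\begin{lem}\label{lem:rank}
Let $A,B$ be random variables and $p$ a projection.
\begin{enumerate}
\item If $pAp\le pBp$, then $\Fb_A\le\Fb_B+\tau(1-p)$.
\item $\Fb_{A+B}(x+y)\le\Fb_A(x)+\Fb_B(y)$.
\end{enumerate}
\end{lem}
\begin{proof}
These facts are standard. In (1), the projections $\1_{(x,\infty)}(A)$, $\1_{(-\infty,x]}(B)$ and $p$ have zero infimum. In (2), so do $\1_{(x+y,\infty)}(A+B)$, $\1_{(-\infty,x]}(A)$ and $\1_{(-\infty,y]}(B)$. In either case the three traces add up to at most $2$.
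\end{proof}

A free Poisson variable $P$ of rate $\lambda$ has all free cumulants equal to $\lambda$. We use two known facts (see \cite{NS96,NS06}).
\begin{itemize}
\item[(P1)] If $\lambda\le1$, then $\tau(\s(P))=\lambda$ and $(1-\sqrt\lambda)^2\s(P)\le P\le(1+\sqrt\lambda)^2\s(P)$.
\item[(P2)] Let $P$ be free from an algebra $\mathcal A$, and let $e\in\mathcal A$ be a projection of trace $\delta>0$. In $(e\mathcal Me,\delta^{-1}\tau)$, the variable $\delta^{-1}ePe$ is free Poisson of rate $\lambda/\delta$ and is free from $e\mathcal Ae$.
\end{itemize}

For a measure $\nu$ on $(0,\infty)$ with $\int\min\{1,x\}\,\nu(dx)<\infty$, let $\Theta_\nu$ be the law with $R$-transform $\int x(1-xz)^{-1}\nu(dx)$. The law $\Theta$ has $R$-transform $(-z)^{-1/2}$, which corresponds to $\nu((x,\infty))=2/(\pi\sqrt x)$. Its density satisfies
\begin{equation}\label{eq:dens}
x\Theta'(x)\le\frac1\pi,\qquad \Theta'(x)\le\frac4\pi .
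\end{equation}

\begin{lem}\label{lem:levy}
We have $d_K(\Theta_\nu,\Theta_{\nu'})\le\sup_{x>0}|\nu((x,\infty))-\nu'((x,\infty))|$.
\end{lem}
\begin{proof}
Let $\rho_N$ be the law on $[0,\infty)$ with tail $\min\{1,\nu((x,\infty))/N\}$, and define $\rho_N'$ from $\nu'$ in the same way. The classical powers $\rho_N^{*N}$ converge to the positive infinitely divisible law with L\'evy measure $\nu$ and no drift. By the Bercovici--Pata theorem \cite{BP99}, $\rho_N^{\boxplus N}\to\Theta_\nu$. The distance $d_K$ is subadditive under $\boxplus$ \cite[Proposition 4.13]{BV93}, so $d_K(\rho_N^{\boxplus N},(\rho_N')^{\boxplus N})\le Nd_K(\rho_N,\rho_N')$. This is at most the stated supremum, and we let $N\to\infty$.
\end{proof}

We next realize $D_n$ in a convenient form. Let $Z$ be uniformly distributed on $[0,1]$ and put $E_s:=\1_{[0,s]}(Z)$. Let $(P_s)_{0\le s\le1}$ be a decreasing free Poisson process, free from $Z$, such that $P_s$ has rate $\eps(1-s)$ (see \cite[Theorem 5.1]{BV06}). The joint free cumulant of $P_{s_1},\dots,P_{s_j}$ is $\eps(1-\max_is_i)$. Define
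$$
\Pi_s:=\s(E_sP_sE_s)=E_s-E_s\land(1-\s(P_s)).
$$
This is the range projection of $E_s\s(P_s)$, so $\tau(\Pi_s)\le\eps(1-s)$. By (P1) and (P2),
\begin{equation}\label{eq:compare}
(\sqrt s-\sqrt\eps)^2\,\Pi_s\le E_sP_sE_s\le(\sqrt s+\sqrt\eps)^2\,\Pi_s,\qquad s\ge\eps .
\end{equation}
Let $m_n$ be the restriction to $(0,1)$ of the image of Lebesgue measure under $F_n$. Then $m_n([s,t))=q_n(t)-q_n(s)$, and $m_n$ is finite near $0$ because $W_n$ is bounded below for $n\ge2$. For an interval $I\subset(0,1)$, put
$$
D(I):=\int_I\Pi_s\,m_n(ds).
$$
If $\sup I=1$, the integral is understood as a limit in measure.

\begin{lem}\label{lem:rep}
The variables $D_n$ and $D((0,1))$ have the same law.
\end{lem}
\begin{proof}
Put $Y:=(X_{n+1}\lor\cdots\lor X_{n+k}-b_n)/a_n$. Then $Y$ is free from $W_n$, and $D_n=W_n\lor Y-W_n$. The spectral theorem gives
$$
\min\{W_n\lor Y,t\}-\min\{W_n,t\}=\int_{-\infty}^t\Big(\1_{(-\infty,u]}(W_n)-\1_{(-\infty,u]}(W_n)\land\1_{(-\infty,u]}(Y)\Big)du .
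$$
Only those $u$ with $F_n(u)>0$ contribute, and for them $\Fb_Y(u)=\eps(1-F_n(u))$. For such $u$, the monotone families $\1_{(-\infty,u]}(W_n)$ and $\1_{(u,\infty)}(Y)$ have the same traces as $E_{F_n(u)}$ and $\s(P_{F_n(u)})$. By freeness, the two pairs of families correspond under a trace-preserving isomorphism of the von Neumann algebras they generate. It carries the integrand to $\Pi_{F_n(u)}$. Finally, $\Pi_0=\Pi_1=0$, and the left-hand side converges in measure to $D_n$ as $t\to\infty$.
\end{proof}

We identify $D_n$ with $D((0,1))$. Given $0<s_0<\dots<s_N<1$, we write
$$
I_j:=[s_{j-1},s_j),\qquad\delta_j:=s_j-s_{j-1},\qquad e_j:=E_{s_j}-E_{s_{j-1}} .
$$

\begin{lem}\label{lem:cut}
There is a projection $p$ with $\tau(1-p)\le N\eps(1-s_0)$ such that
$$
pD([s_0,s_N))p=p\Big(\sum_{j=1}^Ne_jD(I_j)e_j\Big)p .
$$
The supports of $D((0,s_0))$ and $D([s_N,1))$ have traces at most $s_0$ and $2(1-s_N)$, respectively.
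\end{lem}
\begin{proof}
If $t\le s$, then $E_tE_s=E_t$ and $\s(P_s)\le\s(P_t)$. Hence the range of $E_t\Pi_s$ lies in that of $\Pi_t$. Take $p:=1-\bigvee_{j=1}^N\Pi_{s_{j-1}}$. For $s\in I_j$ we get $p\Pi_s=p(E_{s_{j-1}}+e_j)\Pi_s=pe_j\Pi_s$, and so $p\Pi_sp=pe_j\Pi_se_jp$. This proves the first claim. The second follows from $\Pi_s\le E_{s_0}$ for $s<s_0$, and $\Pi_s\le\Pi_{s_N}+1-E_{s_N}$ for $s\ge s_N$.
\end{proof}

\section{A stationary model}\label{sec:model}

In this section $Z$ is uniform on $[0,1]$, and $P$ is a free Poisson variable of rate $\lambda\in(0,1]$ which is free from $Z$. For $0\le t\le1$ and a finite positive measure $\mu$ on $[0,1)$, define
$$
S_t:=2\cdot\1_{[0,t]}(Z)-1,\qquad L_t:=\lambda^{-2}S_tPS_t,\qquad T_\lambda(\mu):=\int L_t\,\mu(dt).
$$
We abbreviate $T:=T_\lambda(\mu)$ and $T_0:=T_\lambda(\Leb)$. Note that $\|L_t\|\le4\lambda^{-2}$.

\begin{lem}\label{lem:T0}
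We have $d_K(\F_{T_0},\Theta)\le\lambda$. Moreover, for every $x>0$ and $t\in[0,1)$,
\begin{equation}\label{eq:stat}
\tau\big(L_t(x+T_0)^{-1}\big)=\tau\big(T_0(x+T_0)^{-1}\big)\le1 .
\end{equation}
\end{lem}
\begin{proof}
The functions $e^{2\pi ijt}$, $j\in\Z+\frac12$, form an orthonormal basis of $L^2(0,1)$, and $\int_0^1S_te^{-2\pi ijt}dt=e^{-2\pi ijZ}/(\pi ij)$. Parseval's identity for the vector-valued functions $t\mapsto P^{1/2}S_t\xi$ gives
$$
T_0=\sum_{j\in\Z+1/2}(\pi\lambda j)^{-2}\,e^{2\pi ijZ}Pe^{-2\pi ijZ}.
$$
Since $e^{2\pi iZ}$ is a Haar unitary free from $P$, the conjugates of $P$ by its integer powers are free. Conjugating all of them by $e^{\pi iZ}$, we see that the summands above are free. Hence $\F_{T_0}=\Theta_\nu$, where
$$
\nu((x,\infty))=\lambda\,\#\Big\{j\in\Z+\tfrac12:|j|<\frac1{\pi\lambda\sqrt x}\Big\}.
$$
This differs from $2/(\pi\sqrt x)$ by at most $\lambda$, and Lemma \ref{lem:levy} applies.

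For $r\in[0,1)$, put $Z':=Z-r\pmod1$ and $P':=S_rPS_r$. As $S_r$ is a unitary function of $Z$, the pair $(Z',P')$ is free and has the same law as $(Z,P)$. The symmetries $S_t'$ built from $Z'$ satisfy $S_t'S_r=\pm S_{t+r}$, with the index taken modulo $1$. Thus $L_t'=L_{t+r}$ and $T_0'=T_0$. It follows that the left-hand side of \eqref{eq:stat} does not depend on $t$, and so it equals its integral over $[0,1)$.
\end{proof}

For $x>0$, put
$$
B:=(x+T_0)^{-1/2}(T-T_0)(x+T_0)^{-1/2}.
$$
By \eqref{eq:stat} and the positivity of $L_t$,
\begin{equation}\label{eq:B}
\|B\|_1\le\|\mu-\Leb\|,\qquad|\tau(B)|\le\big|\|\mu\|-1\big| .
\end{equation}

\begin{lem}\label{lem:pert}
With $w(\mu):=\sup_{0\le t\le1}|\mu([0,t))-t|$, we have
\begin{align}
d_K(\F_T,\Theta)&\le\lambda+2\|\mu-\Leb\|^{1/2},\label{eq:pert1}\\
d_K(\F_T,\Theta)&\le\lambda+10\lambda^{-1}w(\mu)^{1/2}.\label{eq:pert2}
\end{align}
\end{lem}
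\begin{proof}
Put $u:=\|\mu-\Leb\|^{1/2}$. For \eqref{eq:pert1} we may assume $0<u<1/2$. Fix $x>0$, and let $p$ be the range projection of $(x+T_0)^{-1/2}\1_{[-u,u]}(B)$. By \eqref{eq:B} and Markov's inequality, $\tau(1-p)\le u$. By construction,
$$
-u\,p(x+T_0)p\le p(T-T_0)p\le u\,p(x+T_0)p .
$$
Lemma \ref{lem:rank}(1) yields
$$
\Fb_{T_0}\Big(x\frac{1+u}{1-u}\Big)-u\le\Fb_T(x)\le\Fb_{T_0}\Big(x\frac{1-u}{1+u}\Big)+u .
$$
Since $\pi^{-1}\log\frac{1+u}{1-u}\le u$, we obtain \eqref{eq:pert1} from Lemma \ref{lem:T0} and \eqref{eq:dens}.

Next, $\|L_t\|_1=\lambda^{-1}$, and $\|S_t-S_{t'}\|_1=2|t-t'|$ gives $\|L_t-L_{t'}\|_1\le16\lambda^{-2}|t-t'|$. Integrating the Lipschitz functions $t\mapsto\tau(AL_t)$, $\|A\|\le1$, by parts against $\mu-\Leb$, we get $\|T-T_0\|_1\le17\lambda^{-2}w(\mu)$. By Lemma \ref{lem:rank}(2), Markov's inequality and \eqref{eq:dens},
$$
d_K(\F_T,\Theta)\le\lambda+\frac{4y}\pi+\frac{17w(\mu)}{\lambda^2y},\qquad y>0 .
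$$
Optimizing in $y$ gives \eqref{eq:pert2}.
\end{proof}

The next lemma goes in the opposite direction. It shows that oscillation of $\mu$ on the scale $\lambda$ lowers a determinant, by an amount which stays positive as $\lambda\to0$. Let
$$
g(t):=t(1-t)\1_{[0,1]}(t),\qquad\omega(t):=t-\log(1+t).
$$

\begin{lem}\label{lem:conc}
Let $\ell\ge2$ and $d:=\ell\lambda<1$, and put
$$
V_d(\mu):=\frac1d\int_0^{1-d}\Big|\int g\Big(\frac{t-a}d\Big)(\mu-\Leb)(dt)\Big|\,da .
$$
Then, for every $x>0$,
$$
\tau\big(\log(1+T/x)\big)\le\tau\big(\log(1+T_0/x)\big)+\big|\|\mu\|-1\big|-\omega\Big(\frac{V_d(\mu)}{x+4\ell^2}\Big).
$$
\end{lem}
\begin{proof}
By multiplicativity of the Fuglede--Kadison determinant \cite{FK52}, the difference of the two traces is $\tau(\log(1+B))=\tau(B)-\tau(\omega(B))$. The function $\omega$ is convex, increases on $[0,\infty)$, and satisfies $\omega(t)\ge\omega(|t|)$ for $t>-1$. Hence $\tau(\omega(B))\ge\omega(\|B\|_1)$. In view of \eqref{eq:B}, it remains to prove
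\begin{equation}\label{eq:V}
V_d(\mu)\le(x+4\ell^2)\|B\|_1 .
\end{equation}

For $J=[a,a+d)\subset[0,1)$, put $e:=\1_J(Z)$ and $p_J:=e\land(1-\s(P))$. If $t\notin J$, then $S_tp_J=\pm p_J$, so $L_tp_J=0$. If $t\in J$, we work in $(e\mathcal Me,\tau_e)$ with $\tau_e:=\tau/d$. There $p_J$ is the kernel projection of $ePe$. By (P1) and (P2),
$$
\tau_e(p_J)=1-\ell^{-1},\qquad\tau_e(ePe)=\lambda,\qquad\|ePe\|\le4d,
$$
and the symmetry $eS_t$ is free from $\{p_J,ePe\}$. Since $p_JPe=0$, the formula for an alternating moment of order four gives
$$
\tau(p_JL_t)=\lambda^{-2}d\,\tau_e(p_J)\,\tau_e(ePe)\big(1-\tau_e(eS_t)^2\big)=4(\ell-1)\,g\Big(\frac{t-a}d\Big).
$$
The outer terms are also equal for $t\notin J$. Furthermore, $\|p_JT_0p_J\|\le\lambda^{-2}\cdot4d\cdot d=4\ell^2$.

Now take disjoint intervals $J=[a_J,a_J+d)$ and put $p:=\sum_Jp_J$. We have $p_JL_tp_{J'}=0$ for $J\ne J'$, so $\|p(x+T_0)p\|\le x+4\ell^2$. Therefore
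$$
4(\ell-1)\sum_J\Big|\int g\Big(\frac{t-a_J}d\Big)(\mu-\Leb)(dt)\Big|\le\|p(T-T_0)p\|_1\le(x+4\ell^2)\|B\|_1 .
$$
Let $a_J$ run through $(a+d\Z)\cap[0,1-d]$ and average over $a\in[0,d)$. This proves \eqref{eq:V}.
\end{proof}

\section{Typical increments}

Fix $\gamma\in\R$ and put $\mu_n(ds):=m_n(ds)/q'(s)$. Consider a partition $s_0<\dots<s_N<1$ with $s_0\ge4\eps$ and $\delta_j\ge\eps$ for all $j$. Let $\mu_{n,j}$ be the image of $\delta_j^{-1}\mu_n|_{I_j}$ under the increasing affine map of $I_j$ onto $[0,1)$. Define
\begin{align*}
\lambda_j^+&:=\frac{\eps(1-s_{j-1})}{\delta_j},&\sigma_j^+&:=\frac{(1-s_{j-1})^2\sup_{I_j}q'}{4(\sqrt{s_{j-1}}-\sqrt\eps)^2},\\
\lambda_j^-&:=\frac{\eps(1-s_j)}{\delta_j},&\sigma_j^-&:=\frac{(1-s_j)^2\inf_{I_j}q'}{4(\sqrt{s_j}+\sqrt\eps)^2},
\end{align*}
and $T_j^\pm:=T_{\lambda_j^\pm}(\mu_{n,j})$.

\begin{lem}\label{lem:red}
Put $R:=2N\eps+s_0+2(1-s_N)$. For $x>0$,
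\begin{equation}\label{eq:red}
\sum_j\delta_j\Fb_{T_j^-}\Big(\frac x{\sigma_j^-}\Big)-2N\eps\le\Fb_{\eps^{-2}D_n}(x)\le\sum_j\delta_j\Fb_{T_j^+}\Big(\frac x{\sigma_j^+}\Big)+R .
\end{equation}
Consequently,
\begin{equation}\label{eq:red2}
d_K(\F_{\eps^{-2}D_n},\Lambda_\gamma)\le R+\max_\pm\sum_j\Big(\delta_jd_K(\F_{T_j^\pm},\Theta)+\int_{I_j}\Big|\log\frac{\sigma_j^\pm}{\sigma(s)}\Big|ds\Big).
\end{equation}
\end{lem}
\begin{proof}
For $s\in I_j$, the inequality \eqref{eq:compare} and the monotonicity of $P_s$ give
$$
\frac{E_sP_{s_j}E_s}{(\sqrt{s_j}+\sqrt\eps)^2}\le\Pi_s\le\frac{E_sP_{s_{j-1}}E_s}{(\sqrt{s_{j-1}}-\sqrt\eps)^2}.
$$
In $(e_j\mathcal Me_j,\tau/\delta_j)$, the variables $e_j(Z-s_{j-1})/\delta_j$ and $P:=e_jP_{s_{j-1}}e_j/\delta_j$ form a pair as in Section \ref{sec:model}, with rate $\lambda_j^+$. In the notation of that section, $e_jE_s=(S_t+1)/2$ for $s=s_{j-1}+\delta_jt$. Let $p_j$ be the kernel projection of $P$ in this algebra. Then
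$$
p_jE_sP_{s_{j-1}}E_sp_j=\frac{\delta_j}4\,p_jS_tPS_tp_j=\frac{\delta_j(\lambda_j^+)^2}4\,p_jL_tp_j .
$$
Integrating against $m_n=q'\mu_n$, we obtain $p_jD(I_j)p_j\le\eps^2\sigma_j^+p_jT_j^+p_j$. Also, $\tau(e_j-p_j)=\delta_j\lambda_j^+\le\eps$. Using $P_{s_j}$ in place of $P_{s_{j-1}}$ gives the analogous lower bound by $\eps^2\sigma_j^-T_j^-$.

The operators $e_jD(I_j)e_j$ live in orthogonal corners, so \eqref{eq:red} follows from Lemmas \ref{lem:rank} and \ref{lem:cut}. By \eqref{eq:dens}, $|\Theta(x/a)-\Theta(x/b)|\le|\log(a/b)|$ for $a,b>0$. This gives \eqref{eq:red2}.
\end{proof}

\begin{thm}\label{thm:rate}
For each $\gamma\in\R$ there is a constant $C_\gamma$ such that, for every distribution function $U$, all $a_n>0$, $b_n\in\R$, $n\ge2$ and $1\le k\le n$,
$$
d_K(\F_{\eps^{-2}D_n},\Lambda_\gamma)\le C_\gamma\big(d_{TV}(F_n,\Psi_\gamma)+\eps\big)^{1/2}.
$$
\end{thm}
\begin{proof}
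Put $\eta:=d_{TV}(F_n,\Psi_\gamma)$ and $\kappa:=(\eta+\eps)^{1/2}$. Constants $C$ depend only on $\gamma$. Since $d_K\le1$, we may assume that $\kappa$ is small.

Take $s_j=\sin^2\phi_j$ with $s_0=4\kappa$ and $s_N=1-4\kappa$, where the $\phi_j\in(0,\pi/2)$ are equally spaced with a step in $[\kappa,2\kappa]$. Then $N\le2/\kappa$. On each $I_j$, both $s$ and $1-s$ vary by bounded factors, and $\delta_j$ is comparable to $\kappa\sqrt{s(1-s)}$. In particular $\delta_j\ge\kappa^2\ge\eps$, so Lemma \ref{lem:red} applies. We have $R\le C\kappa$ and $\sum_j\delta_j\lambda_j^\pm\le N\eps\le2\kappa$. For $s\in I_j$,
$$
\Big|\log\frac{\sigma_j^\pm}{\sigma(s)}\Big|\le C\Big(\frac{\delta_j}{s(1-s)}+\sqrt{\frac\eps s}\Big)\le\frac{C\kappa}{\sqrt{s(1-s)}},
$$
and the last function has integral $C\pi\kappa$. By \eqref{eq:red2} and \eqref{eq:pert1}, it remains to show that
\begin{equation}\label{eq:sum}
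\sum_j\delta_j\|\mu_{n,j}-\Leb\|^{1/2}\le C\sqrt\eta .
\end{equation}

Let $\rho$ and $\rho'$ be the images of the measures $\Psi_\gamma$ and $F_n$ under the map $F_n$. Then $\|\rho-\rho'\|\le2\eta$. The measure $\rho'$ is the image of Lebesgue measure on $(0,1)$ under $s\mapsto F_n(q_n(s))$. This map fixes $s$ unless $q_n(s)$ is an atom of $F_n$, and the atoms have total mass at most $\eta$. Hence $\|\rho'-\Leb\|\le2\eta$. The numbers $\eta_j:=|\rho-\Leb|(I_j)$ therefore satisfy $\sum_j\eta_j\le4\eta$.

If $F_n(u)\in I_j$, then $0<\Psi_\gamma(u)<1$, because $|F_n-\Psi_\gamma|\le\eta\le\kappa^2$. So for Borel sets $A\subset I_j$,
$$
\mu_n(A)=\int\1_A(F_n(u))\,\frac{q'(\Psi_\gamma(u))}{q'(F_n(u))}\,d\Psi_\gamma(u).
$$
As $q'$ is a multiple of a power of $1-s$, the quotient differs from $1$ by at most $C\eta/(1-s_j)\le C\kappa$. Thus
$$
\delta_j\|\mu_{n,j}-\Leb\|=|\mu_n-\Leb|(I_j)\le C\eta_j+\frac{C\eta\delta_j}{1-s_j}.
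$$
The left-hand side of \eqref{eq:sum} is then at most $C\sum_j\sqrt{\delta_j\eta_j}+C\sqrt\eta\sum_j\delta_j(1-s_j)^{-1/2}$. The first sum is at most $2\sqrt\eta$ by the Cauchy--Schwarz inequality, and the second is bounded.
\end{proof}

\begin{thm}\label{thm:iff}
Suppose that $U\in\mathcal D_\boxplus(\Psi_\gamma;a_n,b_n)$ and $\eps=k_n/n\to0$. Then $\F_{\eps^{-2}D_n}\to\Lambda_\gamma$ weakly if and only if \eqref{eq:local} holds in Lebesgue measure on compact subsets of $(0,1)$.
\end{thm}
\begin{proof}
Since $q_n\to q$, we have $\mu_n(I)\to\Leb(I)$ for every interval $I$ with closure in $(0,1)$. Since $q'$ is positive and continuous, \eqref{eq:local} is equivalent to
\begin{equation}\label{eq:local2}
\eps^{-1}\mu_n([s,s+c\eps))\longrightarrow c\quad\text{locally in measure, for every }c>0 .
\end{equation}

\emph{Sufficiency.} Fix $\theta\in(0,1/4)$ and $\ell\ge1$. Put $\delta:=\ell\eps$ and
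$$
w_n(s):=\sup_{0\le t\le1}\big|\delta^{-1}\mu_n([s,s+t\delta))-t\big|,\qquad f_n:=\min\{1,10\ell\theta^{-1}w_n^{1/2}\}.
$$
Applying \eqref{eq:local2} on finite grids of values of $t$ and using monotonicity in $t$, we find that $w_n\to0$ in measure on $[\theta,1-\theta]$. Hence $\int_\theta^{1-\theta}f_n\,ds\to0$. By averaging over translations, there is a translate of $\delta\Z$ whose points $s_0<\dots<s_N$ in $[\theta,1-\theta]$ satisfy $\sum_j\delta f_n(s_j)\le\int_\theta^{1-\theta}f_n\,ds$.

For this partition, $N\eps\le1/\ell$ and $\theta/\ell\le\lambda_j^\pm\le1/\ell$. So \eqref{eq:pert2} gives $d_K(\F_{T_j^\pm},\Theta)\le\ell^{-1}+f_n(s_{j-1})$. Moreover, $\sigma_j^\pm/\sigma(s)\to1$ uniformly in $j$ and $s\in I_j$. By \eqref{eq:red2},
$$
\limsup_{n\to\infty}d_K(\F_{\eps^{-2}D_n},\Lambda_\gamma)\le\frac3\ell+3\theta .
$$
Now let $\ell\to\infty$ and $\theta\to0$.

\emph{Necessity.} For a bounded Borel function $\varphi$ with compact support, put
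$$
A_n\varphi(s):=\frac1\eps\int\varphi\Big(\frac{t-s}\eps\Big)(\mu_n-\Leb)(dt),\qquad[\varphi]:=\sup_K\limsup_{n\to\infty}\int_K|A_n\varphi|\,ds,
$$
where $K$ runs over the compact intervals in $(0,1)$. If such an interval $K'$ is a neighborhood of $K$, then Fubini's theorem gives, for large $n$,
\begin{equation}\label{eq:fub}
\int_K|A_n\varphi|\,ds\le\|\varphi\|_{L^1}\,(\mu_n+\Leb)(K').
\end{equation}
Thus $[\,\cdot\,]$ is a translation-invariant seminorm with $[\varphi]\le2\|\varphi\|_{L^1}$. Assume that $\F_{\eps^{-2}D_n}\to\Lambda_\gamma$. We claim that
\begin{equation}\label{eq:claim}
[g(\cdot/c)]=0,\qquad c\ge2 .
\end{equation}

Fix $c\ge2$ and $K$. Take $\delta=1/(N+2)$ with $K\subset(\delta,1-\delta)$, and let $s_j=(j+1)\delta$. This partition does not depend on $n$. As $n\to\infty$, we have $\lambda_j^+\to0$, $\|\mu_{n,j}\|\to1$ and $\sigma_j^+\to\sigma_j^*$, where $\sigma_j^*$ is given by the formula for $\sigma_j^+$ with $\eps=0$. Let
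$$
h(a):=\int\log(1+ay)\,d\Theta(y),\qquad a>0.
$$
This function is finite and continuous, and $h(a)\le h(1)+\log(1+a)$. In the setting of Lemma \ref{lem:T0}, the bounds $d_K(\F_{T_0},\Theta)\le\lambda$ and $\|T_0\|\le4\lambda^{-2}$ give
$$
\tau(\log(1+aT_0))\le h(a)+\lambda\log(1+4a\lambda^{-2}).
$$
On the other hand, integrate the upper bound of \eqref{eq:red} against $dx/(1+x)$. Since $R\to3\delta$, Fatou's lemma yields
$$
\liminf_{n\to\infty}\sum_j\delta\,\tau\big(\log(1+\sigma_j^+T_j^+)\big)\ge\int_0^\infty(1-\Lambda_\gamma(x)-3\delta)_+\frac{dx}{1+x},
$$
where each trace is the normalized trace of the model. Apply Lemma \ref{lem:conc} to $T_j^+$ with $x=1/\sigma_j^+$ and $\ell=\ell_j:=c/(1-s_{j-1})$, so that $d=c\eps/\delta$. Together with the last two displays, it gives
\begin{equation}\label{eq:defect}
\limsup_{n\to\infty}\sum_j\delta\,\omega\Big(\frac{V_d(\mu_{n,j})}{1/\sigma_j^++4\ell_j^2}\Big)\le\sum_j\delta\,h(\sigma_j^*)-\int_0^\infty(1-\Lambda_\gamma(x)-3\delta)_+\frac{dx}{1+x}.
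\end{equation}

Call the right-hand side $r(\delta)$. On $I_j$ we have $\sigma_j^*\le C_\gamma\sigma(s)$. By dominated and monotone convergence respectively, both terms of $r(\delta)$ tend to
$$
\int_0^1h(\sigma(s))\,ds=\int\log(1+x)\,d\Lambda_\gamma(x)<\infty
$$
as $\delta\to0$. Hence $r(\delta)\to0$.

Keep in \eqref{eq:defect} only those $j$ for which $I_j$ meets $K$. For small $\delta$ and large $n$, their denominators are bounded by a constant $C$ depending only on $K$, $c$ and $\gamma$. A change of variables shows that
$$
\delta V_d(\mu_{n,j})=\frac1c\int_{s_{j-1}}^{s_j-c\eps}|A_n(g(\cdot/c))|\,ds .
$$
By \eqref{eq:fub}, applied to small intervals around the points $s_j$, the omitted intervals $[s_j-c\eps,s_j]$ contribute $o(1)$ as $n\to\infty$. Since $\omega$ is convex and $\omega(0)=0$, Jensen's inequality gives
$$
\omega\Big(\frac1{cC}\limsup_{n\to\infty}\int_K|A_n(g(\cdot/c))|\,ds\Big)\le r(\delta).
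$$
Letting $\delta\to0$ proves \eqref{eq:claim}.

We finish with an elementary form of Wiener's Tauberian argument. By \eqref{eq:claim}, the seminorm vanishes on $(t-a)(b-t)\1_{[a,b)}(t)$ whenever $b-a\ge2$. It also vanishes on $L^1$-limits of difference quotients of these functions. Differentiating in $b$ from the right gives $(t-a)\1_{[a,b)}(t)$, and then differentiating in $a$ from the left gives $-\1_{[a,b)}$. For any $c>0$ we have $\1_{[0,c)}=\1_{[0,c+2)}-\1_{[c,c+2)}$, so $[\1_{[0,c)}]=0$. This implies \eqref{eq:local2}.
\end{proof}

\begin{remark}
If $d_n:=d_K(F_n,\Psi_\gamma)$, then $q(s-d_n)\le q_n(s)\le q(s+d_n)$ for $d_n<s<1-d_n$. Hence \eqref{eq:local} holds whenever $\eps\to0$ and $d_n=o(\eps)$. In particular, for every $U\in\mathcal D_\boxplus(\Psi_\gamma;a_n,b_n)$, the law of $\eps^{-2}D_n$ converges to $\Lambda_\gamma$ provided that $k/n\to0$ slowly enough.
\end{remark}

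\section{Large increments}

Let $v_s:=s^{-1/2}\1_{[0,s]}\in L^2(0,1)$. For $0<r<1$ and an interval $I\subset(0,1)$, define the positive trace class operators
$$
G_{r,I}f:=\int_{I\cap(0,r)}\langle f,v_s\rangle v_s\,q'(s)\,ds,\qquad G_r:=G_{r,(0,1)} .
$$
With $y(s)=\int_0^sf$, the equation $G_rf=zf$ for $z>0$ says that $f=0$ on $(r,1)$ and $zy'(t)=\int_t^ry(s)q'(s)s^{-1}ds$ on $(0,r)$. This is \eqref{eq:SL}, so the non-zero eigenvalues of $G_r$ are the $z_i(r)$. Put
$$
H_I(x):=\int_0^1\operatorname{Tr}\1_{(x,\infty)}(G_{r,I})\,dr .
$$
By the min-max principle, $H_I(x)\uparrow H_\gamma(x)$ as $I\uparrow(0,1)$.

Throughout this section we assume that $U\in\mathcal D_\boxplus(\Psi_\gamma;a_n,b_n)$ and $\eps\to0$.

\begin{lem}\label{lem:mid}
Let $I=[\theta,1-\theta)$ with $0<\theta<1/2$. For $x>0$,
$$
H_I(x)\le\liminf_{n\to\infty}\eps^{-1}\Fb_{D(I)}(x)\le\limsup_{n\to\infty}\eps^{-1}\Fb_{D(I)}(x)\le H_I(x-)<\infty .
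$$
\end{lem}
\begin{proof}
By \eqref{eq:compare}, $\|\Pi_s-s^{-1}E_sP_sE_s\|_1=O(\eps^{3/2})$ uniformly in $s\in I$, and these operators are uniformly bounded. Fix $l\ge1$ and put $t_{l+1}:=t_1$. Uniformly in $t_1,\dots,t_l\in I$,
$$
\tau(\Pi_{t_1}\cdots\Pi_{t_l})=\frac{\tau(P_{t_1}E_{t_1\land t_2}P_{t_2}\cdots P_{t_l}E_{t_l\land t_1})}{t_1\cdots t_l}+O(\eps^{3/2}).
$$
Expand the numerator over non-crossing partitions, in free cumulants of the $P_t$ and moments of the $E_t$ \cite[Theorem 14.4]{NS06}. Each block of the partition carries a factor $\eps$, and the one-block partition contributes $\eps(1-\max_it_i)\prod_i(t_i\land t_{i+1})$. Therefore
$$
\eps^{-1}\tau(\Pi_{t_1}\cdots\Pi_{t_l})\longrightarrow(1-\max_it_i)\prod_{i=1}^l\langle v_{t_i},v_{t_{i+1}}\rangle
$$
uniformly. Since $m_n|_I\to q'(s)ds|_I$ weakly, it follows that $\eps^{-1}\tau(D(I)^l)\to\int_0^1\operatorname{Tr}(G_{r,I}^l)\,dr$.

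The norms $\|D(I)\|\le m_n(I)$ are bounded. Hence the finite measures $\eps^{-1}x\,d\F_{D(I)}(x)$ converge weakly to $-x\,dH_I(x)$, and the lemma follows.
\end{proof}

To control the ends of $(0,1)$, we use a dyadic decomposition in the spirit of Birman and Solomyak \cite{BS67}.

\begin{lem}\label{lem:ends}
Suppose that $\gamma\notin(0,1/3]$. Let $y>0$ and $\theta=2^{-i_0}$ with an integer $i_0\ge2$. Then
$$
\limsup_{n\to\infty}\eps^{-1}\big(\Fb_{D((0,\theta))}(y)+\Fb_{D([1-\theta,1))}(y)\big)
$$
is finite, and it tends to $0$ as $i_0\to\infty$.
\end{lem}
\begin{proof}
Let $Q(t):=\inf\{x:U(x)\ge1-1/t\}$, so that $q_n(s)=(Q(n/(1-s))-b_n)/a_n$. The free and classical max-domains of attraction coincide, with the same normalizing constants \cite[Theorems 6.11--6.13]{BV06}. So for each $t>0$, the quotient $(Q(nt)-b_n)/a_n$ tends to $\log t$, $t^{1/\gamma}$ or $-t^{1/\gamma}$, according as $\gamma=0$, $\gamma>0$ or $\gamma<0$.

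Taking $t=1$, we get $\limsup_nm_n((0,\theta))\le q(\theta)-q(0+)$. Since $\tau(D((0,\theta)))\le\eps\,m_n((0,\theta))$, Markov's inequality settles the first term.

For the second term, put $\alpha_n:=Q(2n)-Q(n)$. Then $\alpha_n/a_n$ has a positive finite limit, and $\alpha_{2n}/\alpha_n$ tends to $2^{1/\gamma}$, or to $1$ if $\gamma=0$. By the assumption on $\gamma$, there is $\beta<3$ such that $\alpha_{2n}\le2^\beta\alpha_n$ for all large $n$. Let $\xi=2^{-i}$ with $i\ge2$, and $J_i:=[1-\xi,1-\xi/2)$. For large $n$ and all $i$,
$$
m_n(J_i)=\alpha_{2^in}/a_n\le C\xi^{-\beta}.
$$

Cut $J_i$ into $N$ equal intervals $I_j$. For $s\in I_j$, the inequality \eqref{eq:compare} and freeness give $\tau(e_j\Pi_s)\le C\tau(e_jE_sP_s)\le C\eps\xi^2/N$. So $\sum_je_jD(I_j)e_j$ has trace at most $C\eps\xi^{2-\beta}/N$. By Lemma \ref{lem:cut} and Markov's inequality,
$$
\eps^{-1}\Fb_{D(J_i)}(y/i^2)\le N\xi+\frac{Ci^2\xi^{2-\beta}}{Ny}.
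$$
Choose $N=\lceil i\,\xi^{(1-\beta)/2}y^{-1/2}\rceil$. We sum over $i$ by Lemma \ref{lem:rank}(2), using $\sum_{i\ge2}i^{-2}<1$. The passage to the infinite sum is justified by the last claim of Lemma \ref{lem:cut}. We obtain
$$
\eps^{-1}\Fb_{D([1-\theta,1))}(y)\le C\sum_{i\ge i_0}\big(2^{-i}+i\,2^{-i(3-\beta)/2}y^{-1/2}\big),
$$
which is the tail of a convergent series.
\end{proof}

\begin{thm}\label{thm:large}
Suppose that $U\in\mathcal D_\boxplus(\Psi_\gamma;a_n,b_n)$ and $\eps=k_n/n\to0$.
\begin{enumerate}
\item If $\gamma\le0$ or $\gamma>1/3$, then the function $H_\gamma$ in \eqref{eq:H} is finite on $(0,\infty)$, and $\eps^{-1}\Fb_{D_n}(x)\to H_\gamma(x)$ at each of its continuity points $x>0$.
\item If $0<\gamma\le1/3$, then $\eps^{-1}\Fb_{D_n}(x)\to\infty$ for every $x>0$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $I=[\theta,1-\theta)$. Since $D_n\ge D(I)$, Lemma \ref{lem:mid} gives $\liminf_n\eps^{-1}\Fb_{D_n}(x)\ge H_\gamma(x)$ for every $\gamma$. For $0<3y<x$ we also have
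$$
\Fb_{D_n}(x)\le\Fb_{D(I)}(x-2y)+\Fb_{D((0,\theta))}(y)+\Fb_{D([1-\theta,1))}(y).
$$
In case (1), Lemmas \ref{lem:mid} and \ref{lem:ends} with $\theta=1/4$ show that $\limsup_n\eps^{-1}\Fb_{D_n}(x)$ is finite, and hence so is $H_\gamma(x)$. Letting $\theta\to0$, we bound this upper limit by $H_\gamma(x-3y)$. Letting $y\to0$ proves (1).

In case (2), it suffices to show that $H_\gamma(x)=\infty$. Let $r>1/2$ and $\xi:=1-r$. Let $u$ be a linear combination of the first $i$ Dirichlet sine functions of $[r-\xi,r]$, extended by zero. Then, with constants $c,c'>0$ depending only on $\gamma$,
$$
\langle G_ru',u'\rangle=\int_{r-\xi}^r|u(s)|^2\frac{q'(s)}s\,ds\ge c\,\xi^{-1-1/\gamma}\Big(\frac\xi{\pi i}\Big)^2\|u'\|_{L^2}^2 .
$$
By the min-max principle, $\#\{i:z_i(r)>x\}\ge c'x^{-1/2}(1-r)^{(1-1/\gamma)/2}-1$. This is not integrable at $r=1$ when $\gamma\le1/3$.
\end{proof}

\section{Examples}

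In this section $k=1$.

\begin{example}[Free Gumbel case]
Here $\sigma(s)=(1-s)/(4s)$. The law $\Theta$ is that of $1/P$, where $P$ is free Poisson of rate $1$. For $x,w>0$, the inequality $\sigma(s)/w>x$ is equivalent to $s<(1+4xw)^{-1}$. Hence
$$
1-\Lambda_0(x)=\tau\big((1+4xP)^{-1}\big)=\frac2{1+\sqrt{1+16x}}.
$$
Let $U=\Phi_0$, $a_n=1$ and $b_n=\log n$. In the variable $v=-\log\Phi_0(x)$, the law $\Psi_0$ is uniform on $[0,1]$, while $F_n$ has density $e^{-v/n}$ on an interval containing $[0,1]$. So $d_{TV}(F_n,\Psi_0)=\int_0^1(1-e^{-v/n})\,dv\le1/(2n)$, and Theorem \ref{thm:rate} gives
$$
\sup_{x\ge0}\Big|\tau\Big(\1_{(x,\infty)}\big(n^2(M_{n+1}-M_n)\big)\Big)-\frac2{1+\sqrt{1+16x}}\Big|\le\frac C{\sqrt n}.
$$
The same computation applies to $U=\Phi_\gamma$ for $\gamma\ne0$, with $a_n=n^{1/\gamma}$ and $b_n=0$. Thus $d_K(\F_{n^2D_n},\Lambda_\gamma)=O(n^{-1/2})$ in all three examples of \cite{U22}.
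\end{example}

\begin{example}[Free Fr\'echet case]\label{ex:F}
Let $K$ be a positive integer, and let $U(x)=1-K/\lfloor x\rfloor$ for $x\ge K$. With $a_n=Kn$ and $b_n=0$, we have $F_n(x)=\Psi_1(\lfloor Knx\rfloor/(Kn))$, and so
$$
d_K(F_n,\Psi_1)\le\frac1{Kn}.
$$
However, $n(q_n(s+1/n)-q_n(s))$ takes values in $K^{-1}\Z$, so it cannot converge in measure to $q'(s)=(1-s)^{-2}$. By Theorem \ref{thm:iff}, the law of $n^2D_n$ does not converge to $\Lambda_1$. For the Pareto law $U(x)=1-K/x$, with the same $a_n$ and $b_n$, we have $F_n=\Psi_1$ and it does converge. The two samples have the same limit in Theorem \ref{thm:large}.
\end{example}

\begin{example}[Free Weibull case]\label{ex:W}
Let $U$ be uniform on $[0,1]$, $a_n=1/n$ and $b_n=1$. Then $F_n=\Psi_{-1}$ and $q'=1$. Let $J_0$ and $J_1$ be the Bessel functions of the first kind. The solution of the equation in \eqref{eq:SL} with $y(0)=0$ is a multiple of $\sqrt s\,J_1(2\sqrt{s/z})$, whose derivative is a multiple of $J_0(2\sqrt{s/z})$. Hence $z_i(r)=4r/j_i^2$, where $j_1<j_2<\cdots$ are the positive zeros of $J_0$. By Theorem \ref{thm:large}, for every $x>0$,
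$$
\lim_{n\to\infty}n\,\tau\Big(\1_{(x,\infty)}\big(n(M_{n+1}-M_n)\big)\Big)=\sum_{i\ge1}\Big(1-\frac{j_i^2x}4\Big)_+ .
$$

In this example $0\le D_n\le1$, so $d_K(\F_{n^2D_n},\Lambda_{-1})\ge1-\Lambda_{-1}(n^2)$. We have $\sigma\ge1/8$ on $(0,1/2)$, and $1-\Theta(x)\sim2/(\pi\sqrt x)$ as $x\to\infty$. Together with Theorem \ref{thm:rate}, this gives constants $c,C>0$ such that
$$
\frac cn\le d_K(\F_{n^2D_n},\Lambda_{-1})\le\frac C{\sqrt n}.
$$
We have not determined the exact order.
\end{example}

\end{document}
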